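# Asymptotically exact continuous-discrete multiple target tracking with scans in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior on the set of all continuous-time trajectories when a fixed time interval is covered, roughly uniformly, by a growing number $n$ of scans. The scans arrive in an arbitrary order that does not depend on the targets or the measurements. Targets appear and disappear as in an $\mathrm{M/M/}\infty$ queue and follow the Wiener velocity model in dimension at least two. Positions are measured with isotropic Gaussian noise, constant probability of detection and Poisson clutter.

We give a one-pass algorithm whose output converges to the exact posterior in total variation. For any fixed $\delta>0$, it needs $O_P(n^{1+\delta})$ operations and $O_P(n^{1/3+\delta})$ memory. The output is a single Gaussian, joint over the targets, together with a scalar density for each appearance and disappearance time. We also show that the Poisson multi-Bernoulli mixture (PMBM) form cannot be made compact in this regime. On an event of positive probability, which includes sufficiently close encounters of two targets, every PMBM with $\exp(o(n^{1/4}))$ components is at total variation distance tending to one from the posterior. The exponent $1/4$ is sharp.

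## I. Introduction

A multiple target tracking system infers the trajectories of a varying number of targets from scans affected by noise, clutter and missed detections. When many asynchronous sensors feed one processing centre, the scans are dense in time and many of them are received out of sequence (OOS). The centre should then reach the posterior it would obtain by sorting and reprocessing all scans, but without having to keep them.

Exact OOS updates for one target are given in [2]–[4]. García-Fernández and Yi [1] derived the multi-target update for the continuous-time model of [5], which was later extended in [6]. They showed that retrodiction and update preserve the Poisson multi-Bernoulli mixture (PMBM) form [7]–[9] of the trajectory posterior.

Two approximations separate this result from a tracker of moderate size. The state at the OOS time is marginalised out, which loses exactness once two late scans fall between the same in-sequence scans. In addition, the global hypotheses are pruned or merged. Neither error is bounded in [1], and both are incurred repeatedly when scans are dense.

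In this paper, we determine the posterior in the dense regime. The time interval and the model are fixed, and the number $n$ of scans grows. We use the Wiener velocity and Gaussian position models of the simulations in [1], under the assumptions in Section II.

The first contribution is a one-pass algorithm that is asymptotically exact for every fixed arrival order (Theorem 1). Convergence is in total variation, so it covers jointly the number of targets, their paths, and their appearance and disappearance times. The algorithm keeps no multi-scan association hypotheses, runs in nearly linear time, and discards all but a vanishing fraction of the scans. For equispaced time stamps, we also obtain the exact asymptotic error law of the current positions (Corollary 2).

The second contribution is the size that a PMBM needs for the same accuracy (Theorem 3). If two targets pass close enough for their Fisher information to couple, every PMBM of size $\exp(o(n^{1/4}))$ is asymptotically singular to the posterior, whatever its weights and single-trajectory densities. Any size whose logarithm grows faster than $n^{1/4}$ suffices. Thus, one Gaussian with correlated targets achieves what no PMBM of polynomial size can.

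The closest asymptotic results we know concern other settings. Static targets seen by many sensors are treated in [12], and estimation of model parameters in [13]. The information lost to uncertain association enters the Cramér–Rao bounds of [14], [15]. An online Bernstein–von Mises theorem for parametric models with concave log-likelihoods is proved in [16]. Here the unknown is a random number of paths, and the log-likelihood is neither concave in the paths nor continuous in their end times.

Several ingredients are classical: joint probabilistic data association (JPDA) [11] and its coupled variants [17], Le Cam's expansion about a preliminary estimate, Prony's method of moments, and inducing states for Gauss–Markov processes [18]. Theorem 3 draws on Wyner's common information [19] and on soft covering [20].

Section II sets out the models and Section III the algorithm. Sections IV and V state the results, and Section VI concludes. Proofs are in the appendices.

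## II. Background

### A. Sets of continuous-time trajectories

The time interval is $[0,1]$ and the scene is initially empty. Targets appear at the times of a Poisson process of rate $\lambda>0$ and have independent exponential life spans of rate $\mu>0$. A state is $x=(p,v)$, with position and velocity in $\mathbb R^d$, $d\ge2$. The state at appearance has density $\pi=\mathcal N(\cdot;\bar x_a,P_a)$, with $P_a$ positive definite. Targets move independently according to
$$dp=v\,dt,\qquad dv=\sqrt q\,dB,$$
where $B$ is a standard Brownian motion and $q>0$.

A trajectory consists of its appearance time $b$, its end time $e\le1$, and its path on $[b,e]$. There are $N$ trajectories. Appearance times, and end times smaller than 1, are called *change times*. The *configuration* $\mathbf p(t)$ stacks the positions of the targets alive at time $t$.

### B. Measurements

The $k$-th scan to arrive is $\mathbf z_k$, with time stamp $\tau_k\in[0,1]$. Scans are independent given the trajectories. An alive target is detected with probability $p_D\in(0,1]$, and then produces a measurement with density $\mathcal N(\cdot;p,I_d)$. Any noise covariance $\sigma^2I_d$ reduces to this one by a change of units. Clutter is a Poisson point process (PPP) whose intensity $\lambda^C$ has finite mass $\bar\lambda$ and finite moments of all orders. Uniform clutter on a bounded region is included.

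**Assumption A.** The time stamps are deterministic and distinct. There is a constant $\kappa$, independent of $n$, such that each subinterval of length $l\ge n^{-1}\log^2n$ contains between $nl/\kappa$ and $\kappa nl$ of them.

The order of the time stamps is unrestricted. Random time stamps and delays that are independent of the targets, detections, noise and clutter are handled by conditioning. We write $\Pi_n$ for the exact posterior on the set of trajectories given all $n$ scans.

For a configuration $\mathbf p=(p_1,\dots,p_\nu)$, the density of a scan is
$$f(\mathbf z|\mathbf p)=e^{-\bar\lambda}\sum_a\ \prod_{z\in\mathbf z\setminus\{a_1,\dots,a_\nu\}}\!\!\lambda^C(z)\prod_{i:a_i=\emptyset}(1-p_D)\prod_{i:a_i\ne\emptyset}p_D\,\mathcal N(a_i;p_i,I_d).\tag{1}$$
Here $a_i$ is either a measurement or $\emptyset$, and no measurement is used twice. Whether (1) vanishes depends on $\mathbf p$ only through $\nu$.

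The normalised terms of (1) are the JPDA association probabilities for known positions. Let $\iota_i=a_i-p_i$ if $a_i\neq\emptyset$, and $\iota_i=0$ otherwise. Then
$$\nabla_i\log f=\mathrm E_a[\iota_i],\qquad-\nabla_i\nabla_j^T\log f=\delta_{ij}\mathrm P_a(a_i\ne\emptyset)I_d-\mathrm{Cov}_a(\iota_i,\iota_j).\tag{2}$$
Differentiating once more gives, wherever $f>0$,
$$|\nabla^m\log f(\mathbf z|\mathbf p)|\le C_\nu\Big(1+|\mathbf p|+\max_{z\in\mathbf z}|z|\Big)^3,\qquad m=1,2,3.\tag{3}$$
For bounded $p_i$, we have $\mathcal N(\cdot;p_i,I_d)\le C\mathcal N(\cdot;0,2I_d)$, so we may differentiate under the expectation. Hence the score has mean zero, and the Fisher information
$$J(\mathbf p)=\mathrm E[\nabla\log f\,\nabla^T\log f]=-\mathrm E[\nabla^2\log f]$$
is continuous. Its $d\times d$ blocks are denoted by $J_{ij}$. We write $\ell_k=\log f(\mathbf z_k|\cdot)$.

### C. PMBM distributions

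A Poisson multi-Bernoulli (PMB) set is the union of a PPP and finitely many Bernoulli sets, all independent. A PMBM has *size at most $K$* if it is a mixture of at most $K$ PMBs, each with at most $K$ Bernoulli components.

The prior is a PPP on the space of trajectories. Each scan is a point target measurement of this PPP, with probability of detection zero outside the life of a trajectory. The PMBM update [7], [8] therefore gives
$$\Pi_n=\sum_\alpha \mathrm P(\alpha|\mathbf z_{1:n})\,\Pi^\alpha_n.\tag{4}$$
The global hypothesis $\alpha$ is the partition of all measurements by origin, with clutter measurements as singletons. The posterior $\Pi_n^\alpha$ given $\alpha$ is a PMB with one Bernoulli component per cell.

## III. One-pass processing of scans in arbitrary order

### A. Windows and path representation

Fix $0<\varepsilon\le1/100$ and set
$$w=1/\lceil n^{1/3+\varepsilon}\rceil,\qquad L=\lceil n^\varepsilon\rceil.$$
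We divide $[0,1]$ into *windows* of length $w$, whose end points form the *grid*.

A path is written as $p=\bar p+\beta$, where $\bar p$ is the piecewise cubic that has the same position and velocity as $p$ on the grid. For the Wiener velocity model, $\bar p$ is the retrodicted mean given the grid states. The residual $\beta$ consists of independent centred Gaussian bridges, one per window. We write $\theta$ for the grid states of all targets and $\mathbb B$ for the joint law of their bridges.

An incoming scan is sent to the window that contains its time stamp. That window runs the next two routines.

### B. Locating appearances and disappearances

The statistic $y_k=(|\mathbf z_k|-\bar\lambda)/p_D$ is unbiased for the number of targets alive at $\tau_k$. For each integer $\nu$, the window keeps a closed interval $V_\nu$, initially empty, on which this number is taken to be $\nu$. It retains only the scans whose time stamps lie in no $V_\nu$. After each arrival, it repeats the following rule for as long as possible.

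> Find $2L+1$ retained scans, consecutive in time and not separated by any of the intervals, such that the averages of $y_k$ over the first $L$ and over the last $L$ are both within $1/4$ of one integer $\nu$. Replace $V_\nu$ by the smallest interval containing $V_\nu$ and the middle time stamp. Delete the scans in the new interval.

After the last scan, a window with one nonempty interval is called *regular*. A window with two is a *change window*, and the open interval $U$ between them is its *gap*.

### C. Update step

The window waits for its first $L$ scans and rounds their average $y_k$ to an integer $\nu$. Let $\zeta(z)=z^{(1)}+\mathrm iz^{(2)}$, where superscripts denote coordinates. Consider the functions
$$\zeta(z)^m\quad(1\le m\le\nu),\qquad z^{(j)}\zeta(z)^m\quad(3\le j\le d,\ 0\le m<\nu),$$
and stack them into a vector $\varphi(z)$. Define
$$u(\mathbf z)=\frac1{p_D}\Big(\sum_{z\in\mathbf z}\varphi(z)-\int\varphi\,\lambda^C\Big),\qquad\Phi(\mathbf p)=\sum_{i=1}^\nu\varphi(p_i).$$
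The noise in $\zeta(z)$ is circularly symmetric and independent of the noise in the other coordinates. Therefore $\mathrm E[u(\mathbf z)|\mathbf p]=\Phi(\mathbf p)$.

The map $\Phi$ has an explicit left inverse $\Psi$, up to ordering. Newton's identities turn the power sums into a polynomial with roots $\zeta(p_i)$. The remaining coordinates are the real parts of the solutions of Vandermonde systems. If the $\zeta(p_i)$ are distinct, $\Psi$ is smooth near $\Phi(\mathbf p)$.

The window maintains the running average of $u(\mathbf z_k)$. Its *pilot* is $\Psi$ applied to this average, ordered so as to be closest to the window's first pilot.

For each scan after the first $L$, let $\hat{\mathbf p}_k$ be the pilot just before its arrival. Let $T_k$ be the second-order Taylor polynomial of $\ell_k$ at $\hat{\mathbf p}_k$, computed from (2), and let $G_k=-\nabla^2\ell_k(\hat{\mathbf p}_k)$. The window $W$ accumulates
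$$\Lambda_W(\theta)=\sideset{}{'}\sum_{\tau_k\in W}T_k\big(\bar{\mathbf p}(\tau_k)\big),\tag{5}$$
where the prime omits the first $L$ arrivals. This is a quadratic function of the $4d\nu$ state coordinates at the ends of $W$, and only its coefficients are stored. A scan for which these operations are undefined is skipped.

### D. Output

We link the final pilots of successive regular windows by matching the smaller configuration into the larger with minimum total distance. An unmatched position starts or ends a track in the gap between the two windows. This determines the tracks, and the gaps in which each one appears and disappears.

Let $g_i$ be the left end of the window in which track $i$ appears. Define the Gaussian law
$$\Gamma(d\theta)\propto\exp\Big(\sum_{W\ \mathrm{regular}}\Lambda_W(\theta)\Big)\prod_i\pi(x_i(g_i))\exp\Big(-\frac1{2q}\int_0^1|\bar p_i''|^2dt\Big)\,d\theta.\tag{6}$$
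Its precision matrix is block tridiagonal in time.

For a gap $U$, let $\hat{\mathbf p}^-$ and $\hat{\mathbf p}^+$ be the final pilots of the preceding and following windows. The scans in $U$ have all been retained, and they define the density
$$\rho_U(t)\propto\prod_{\tau_k\in U,\,\tau_k<t}f(\mathbf z_k|\hat{\mathbf p}^-)\prod_{\tau_k\in U,\,\tau_k>t}f(\mathbf z_k|\hat{\mathbf p}^+),\qquad t\in U.\tag{7}$$

The output $Q_n$ is the law of the following set of trajectories. Draw $\theta\sim\Gamma$, $\beta\sim\mathbb B$ and one change time from each $\rho_U$, all independently. Then restrict each path $\bar p_i+\beta_i$ to its life span. If this construction is undefined, $Q_n$ is the point mass at the empty set.

## IV. Asymptotic exactness

We count memory in real numbers and time in arithmetic operations. Evaluating an elementary function, or finding the roots of a polynomial of degree at most $N$, counts as one operation. The total variation distance $d_{TV}$ takes values in $[0,1]$. Expectations are over the trajectories and the scans.

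**Theorem 1.** *Under the model of Section II and Assumption A, for every sequence of arrival orders,*
$$\mathrm E\,d_{TV}(\Pi_n,Q_n)\to0.$$
*The algorithm makes one pass over the scans. It uses $O_P(n^{1+\varepsilon})$ operations and $O_P(n^{1/3+2\varepsilon}\log n)$ memory.*

The proof is in Appendix A. The implied constants depend on the scene, and the cost of (2) is exponential in the number of simultaneously alive targets.

The theorem does not rely on the associations being resolved. The noise and clutter of each scan are fixed, so its association can remain uncertain even when the true positions are known. What becomes small is the uncertainty in the positions, which is of order $n^{-3/8}$. The cubic Taylor remainders of all scans then add up to about $n\cdot n^{-9/8}$, which vanishes.

The first scans to reach a window are expanded about poor pilots and are never revisited. This is harmless because the squared pilot errors form a harmonic series, whatever the arrival order.

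**Corollary 2.** *Let the time stamps be $1/n,2/n,\dots,1$, in any order. Condition on $\nu\ge1$ targets being alive at time 1, order them by appearance, and let $J=J(\mathbf p(1))$. Let $m_n$ and $\Sigma_n$ be the mean and covariance of their positions under $Q_n$. Then*
$$n^{3/4}\Sigma_n\to\sqrt2\,q^{1/4}J^{-3/4}\quad\text{in probability},$$
*and $\Sigma_n^{-1/2}(\mathbf p(1)-m_n)$ converges in distribution to $\mathcal N(0,I_{d\nu})$.*

The proof is in Appendix B. The limit is the steady-state position covariance of a Kalman–Bucy filter that receives information $J$ per scan. Replacing uncertain association by a reduced Fisher information is the device behind the bounds in [14], [15]. In the present regime, it describes the posterior itself.

## V. Size of PMBM approximations

Let $\mathcal C$ be the event that $J_{ij}(\mathbf p(t))\ne0$ for two different alive targets $i,j$, at some $t\in(0,1)$ that is not a change time.

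This event has positive probability. If $p_i=p_j$, symmetry gives $\nabla_i\log f=\nabla_j\log f$, and so $J_{ij}=J_{ii}$. Moreover, $J_{ii}\neq0$, because the expected sum of the measurements has derivative $p_DI_d$ in $p_i$. By continuity, $J_{ij}\ne0$ on an open set that contains all configurations with $p_i=p_j$. Two targets enter this set with positive probability.

**Theorem 3.** *Consider the model of Section II and Assumption A, and let $K_n$ be a sequence of positive integers.*

*(a) Suppose that $n^{-1/4}\log K_n\to0$. Let $\Xi_n$ be any PMBM of size at most $K_n$, chosen with access to all scans. Then $d_{TV}(\Pi_n,\Xi_n)\to1$ in probability on $\mathcal C$.*

*(b) Suppose that $n^{-1/4}\log K_n\to\infty$. Let $\Xi_n$ be the equally weighted mixture of $K_n$ components of (4), drawn independently according to their weights. Then $\Xi_n$ has size at most $K_n$ with probability tending to one, and $\mathrm E\,d_{TV}(\Pi_n,\Xi_n)\to0$.*

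The proof is in Appendix C. During an encounter, the errors of the two targets are correlated on each of about $n^{1/4}$ disjoint time intervals. A PMBM can express this correlation only by mixing, and the costs of the intervals multiply.

Part (a) also holds for trajectories sampled at all $n$ time stamps. To see this, complete each sampled trajectory independently from the prior, and add the PPP of trajectories that were never sampled. This is the retrodiction of [1], applied to all times at once. It preserves size, maps the exact sampled posterior to $\Pi_n$, and cannot increase $d_{TV}$.

The bound therefore covers trajectory PMBM and PMB approximations [1], [9] of this sampled posterior. After labels are dropped, it also covers truncated multi-scan labelled densities [10].

## VI. Conclusions

For the continuous-time model considered here, the trajectory posterior at high scan rates reduces to one joint Gaussian and one scalar density per change time. It can be computed in one pass, for any arrival order that does not depend on the data. During close encounters, a PMBM needs a size exponential in $n^{1/4}$ to represent the same posterior.

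The results are asymptotic, with a fixed time interval and fixed model parameters. We give no rate of convergence and no simulations, and we do not claim that the memory bound is optimal. The case $d=1$, in which paths cross, is not covered.

## Appendix A

This appendix proves Theorem 1. After analysing the two routines, we show that $\Pi_n$ concentrates near the true trajectories and is nearly proportional to $Q_n$ there. A lemma on Gaussian measures then shows that $Q_n$ has almost no mass elsewhere.

### A. Conventions

Let $\mathbb W$ be the $\sigma$-finite measure on paths over $[0,1]$ obtained by starting the Wiener velocity model from Lebesgue measure. A transition is a shear followed by independent noise, so $x(t)$ has Lebesgue law for every $t$. Hence $\pi(x(b))\mathbb W(dx)$ is a probability measure, under which the path after $b$ is that of a target appearing at $b$. Under $\mathbb W$, the grid states have density proportional to $\exp(-\int|\bar p''|^2/2q)$, and the bridges are independent of them.

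We give each target a path on all of $[0,1]$ with this law. Likewise, we omit the final restriction in the definition of $Q_n$. Restriction cannot increase $d_{TV}$, so it suffices to treat these extended laws. True quantities carry a star.

Almost surely, the following properties hold.

- The change times are finite in number, distinct, interior to $[0,1]$, and different from the time stamps.
- The velocities are Hölder continuous with every exponent below $1/2$.
- $\zeta(p_i^*(t))\ne\zeta(p_j^*(t))$ for all $t\in[0,1]$ and $i\ne j$.

For the last property, note that $\zeta(p_i-p_j)$ is a $C^1$ planar curve, so its image has zero area. Almost every translate of it thus misses the origin. Under $\mathbb W$, translations have Lebesgue law, and the prior is absolutely continuous with respect to $\mathbb W$.

Let $\mathcal E_n$ be the event that each change time has at least $2L+1$ time stamps on either side of it within its window. The times that violate this have Lebesgue measure $O(L/(nw))$, so $\mathrm P(\mathcal E_n)\to1$.

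We condition on the true trajectories and work on $\mathcal E_n$. Constants $c,C>0$ may depend on the trajectories. "With high probability" (whp) means with conditional probability tending to one. By dominated convergence, this implies unconditional probability tending to one.

We write $A\prec B$ if, for every $\eta>0$, whp $|A|\le n^\eta B$, simultaneously for all indices and parameter values concerned. By the moment assumptions, all measurements have norm $\prec1$. By (3), the first three derivatives of $\ell_k$ are then $\prec1$ on bounded sets.

Let $Y_k$ be centred functions of $\mathbf z_k$ with uniformly bounded moments of every order. The Marcinkiewicz–Zygmund and Markov inequalities give
$$\sum_kc_kY_k\prec\Big(\sum_kc_k^2\Big)^{1/2},\tag{8}$$
simultaneously for polynomially many weight vectors $(c_k)$ that do not depend on the scans.

### B. Analysis of the routines

Write $J_k=J(\mathbf p^*(\tau_k))$.

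**Lemma 4.** *The following statements hold whp.*

*(i) The change windows are those that contain a change time, and all other windows are regular. Each gap contains its change time and at most $4L$ time stamps. The routine of Section III-B never retains more than $8L+1$ scans in a window.*

*(ii) In a regular window, the pilot based on $m\ge L$ scans has error $\prec m^{-1/2}+w$ throughout the window. All matchings are correct.*

*(iii) For each regular window $W$ and each vector-valued cubic $h$,*
$$\sideset{}{'}\sum_{\tau_k\in W}h(\tau_k)^TG_kh(\tau_k)-\sum_{\tau_k\in W}h(\tau_k)^TJ_kh(\tau_k)\prec(nw)^{1/2}\max_W|h|^2,\tag{9}$$
*and the second sum is at least $c\,nw\max_W|h|^2$. In particular, $\Lambda_W$ is concave and (6) is a nondegenerate Gaussian law.*

*Proof.* (i) For each $k$, consider all sets of $L$ scans that are consecutive in time among the first $k$ arrivals. Consider also the first $L$ arrivals in each window. These are $O(n^2)$ deterministic sets. By (8), whp the average of $y_k$ over each of them is within $1/8$ of its expectation.

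For large $n$, a window contains at most one change time. Whenever the rule is applied, one of the two groups of $L$ scans lies entirely on the same side of this time as the middle scan. Hence $\nu$ is the true number of targets at the middle time stamp. The times in the window with this number of targets form an interval, which therefore contains $V_\nu$.

On each side of the change time, or in the whole window if there is none, the retained scans form at most two runs. A run of $2L+1$ scans would trigger the rule. So, when the rule stops, each run has at most $2L$ scans. On $\mathcal E_n$, each side consequently ends with a nonempty interval. This proves (i).

(ii) By the event above, the update routine of a regular window uses the correct $\nu$. By (8), the average of $u$ over the first $m$ arrivals differs from $\Phi(\mathbf p^*(t))$ by $\prec m^{-1/2}+w$, for all $t\in W$. The map $\Psi$ is smooth near the compact set of true moment vectors, which gives the error bound. This bound tends to zero, while the targets remain a positive distance apart, so all matchings are correct.

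(iii) Let $\delta_k=|\hat{\mathbf p}_k-\mathbf p^*(\tau_k)|$. By (ii),
$$\sideset{}{'}\sum_{\tau_k\in W}\delta_k^2\prec\log n+nw^3\prec1.\tag{10}$$
We have $G_k+\nabla^2\ell_k(\mathbf p^*(\tau_k))\prec\delta_k$, and $\sum'\delta_k\prec(nw)^{1/2}$ by the Cauchy–Schwarz inequality. Next, we replace the negative Hessians at the truth by their means $J_k$. By (8), applied to each monomial of degree at most six in the rescaled time, the error is of the order in (9). The first $L$ scans contribute less. This proves (9).

If $a^TJ(\mathbf p)a=0$, then $a^T\nabla\log f=0$ almost surely. It follows that $D\Phi(\mathbf p)a=\mathrm E[u\,a^T\nabla\log f]=0$. At a true configuration, $\Phi$ has a smooth left inverse, so $a=0$. By compactness, $J_k\succeq cI$.

Finally, a cubic has norm at least half its maximum on a subinterval of $W$ of length $cw$. Assumption A gives the lower bound. ∎

The cost bounds follow from the lemma. Each window stores $O(L)$ scans and $O(1)$ further numbers, and $\max_k|\mathbf z_k|=O_P(\log n)$. A search in Section III-B costs $O(L)$, and each successful search deletes a scan.

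The sum (1) and its derivatives are computed by a recursion over the measurements, whose state is the set of targets already assigned. This costs $C_\nu(1+|\mathbf z_k|)$. Factorising the precision matrix in (6) costs $O(1/w)$.

### C. Concentration of the posterior

Let $\mathcal R$ be the collection of trajectory sets that have exactly one trajectory for each reported track. That trajectory must appear in the reported gap, and must end in the reported gap or at time 1, as the track does. By Lemma 4, the truth belongs to $\mathcal R$ whp. The appearance gaps are disjoint, so they label the trajectories of every set in $\mathcal R$.

Put $r=n^{-3/8+\varepsilon}$ and define the seminorm
$$\|\theta\|=r^{-1}\max_{i,g}\max\{|p_i(g)|,\,w|v_i(g)|\}.$$
Here $g$ ranges over the end points of the windows met by track $i$, including its change windows. On these windows, $|\bar p_i|\le Cr\|\theta\|$ and $|\bar p_i'|\le Cr\|\theta\|/w$. Let
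$$D_s=\{\theta:\|\theta-\theta^*\|\le s\},\qquad\mathcal B=\{\beta:\sup|\beta'|\le n^{\varepsilon/2}w^{1/2}\},$$
$$\Omega_s=\mathcal R\cap\{\theta\in D_s,\ \beta\in\mathcal B\}.$$
On $\mathcal B$, we have $|\beta|\le n^{\varepsilon/2}w^{3/2}\le r$. Gaussian tail bounds give $\mathbb B(\mathcal B)\to1$. Hölder continuity gives $\beta^*\in\mathcal B$ for large $n$.

We construct an estimator $\hat\theta$, which is used only in the proof. For each pair $(i,g)$ above, choose an interval $I$ within distance $w$ of $g$, of length $|I|\asymp n^{-1/4}$, made of regular windows in which track $i$ is alive. Fit a straight line to the values $u(\mathbf z_k)$, $\tau_k\in I$, by least squares.

By Assumption A, the fitted value at any time within $2w$ of $I$ has weights with $\sum|c_k|\le C$ and $\sum c_k^2\le C/(n|I|)$. These weights reproduce linear functions. Along the extended paths of the targets alive in $I$, the moment vector $\Phi$ differs from a linear function by $\prec|I|^{3/2}$. By (8), the error of the fit is
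$$\prec|I|^{3/2}+(n|I|)^{-1/2}\asymp n^{-3/8}.$$

Apply $\Psi$ and order the result using the pilots. This estimates $p_i$ at $g$ and at a neighbouring grid point with error $\prec n^{-3/8}$. The difference quotient estimates $v_i(g)$ with error $\prec n^{-3/8}/w+w^{1/2}$. Thus $\|\hat\theta-\theta^*\|\prec n^{-\varepsilon}$.

The set $\mathcal R\cap\{\|\theta-\hat\theta\|\le1/2,\ \beta\in\mathcal B\}$ depends only on the scans. Its expected posterior probability equals the probability that it contains the truth, which tends to one. When it contains the truth, it is a subset of $\Omega_1$. Therefore
$$\Pi_n(\Omega_1)\to1\quad\text{in probability}.\tag{11}$$

### D. Comparison of the densities

On $\mathcal R$, take as reference measure the product of $\mathbb W^N$ and Lebesgue measure for the change times. The posterior density is proportional to
$$\prod_ie^{-\mu(e_i-b_i)}\pi(x_i(b_i))\prod_kf(\mathbf z_k|\mathbf p(\tau_k)).\tag{12}$$
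We compare its factors with those of $Q_n$, uniformly on $\Omega_{11}$. On this set, the relevant positions are within $Cr$ of the truth. The relevant velocities are within $Cr/w=o(1)$ of the truth.

*1) Prior.* The change times vary by at most $w$. Both $x_i(b_i)$ and $x_i(g_i)$ are within $o(1)$ of $x_i^*(b_i^*)$. Hence the first product in (12) equals a constant times $(1+o(1))\prod_i\pi(x_i(g_i))$.

*2) Scans in the gaps.* There are $O(L)$ of them. By Lemma 4(ii), each configuration $\mathbf p(\tau_k)$ differs from the corresponding pilot in (7) by $\prec(nw)^{-1/2}$. The likelihoods in (7) and (12) vanish together. Where they do not vanish, the total difference of their logarithms is $\prec L(nw)^{-1/2}$.

*3) Bridges.* For every other scan, the alive targets are the true ones. Taylor's theorem gives
$$\sum_k\ell_k(\mathbf p(\tau_k))=\sum_k\ell_k(\bar{\mathbf p}(\tau_k))+\Delta(\theta,\beta)+R,\qquad\Delta=\sum_k\nabla\ell_k(\bar{\mathbf p}(\tau_k))^T\beta(\tau_k),$$
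with sums over these scans and $R\prec n^{1+\varepsilon}w^3\le n^{-2\varepsilon}$.

Let $s_k=\nabla\ell_k(\mathbf p^*(\tau_k))$, with zero blocks for targets that are not alive. By (8), the sum of $s_k$ over any time interval inside a window is $\prec(nw)^{1/2}$. The same holds for $\nabla\ell_k(\bar{\mathbf p}(\tau_k))$, since it differs from $s_k$ by $\prec r$, and $nwr\le(nw)^{1/2}$.

Write $\beta(\tau_k)$ as the integral of $\beta'$ from the left end of its window, and exchange sum and integral. The contribution of a window $W$ to $\Delta$ is then at most $w\sup_W|\beta'|$ times a factor $\prec(nw)^{1/2}$. By scaling, $\sup_W|\beta'|^2$ has expectation $O(w)$ under $\mathbb B$.

For fixed $\theta$, these contributions are independent centred Gaussians under $\mathbb B$. Their total variance is $\prec w^{-1}\cdot nw\cdot w^3\le n^{-3\varepsilon}$. Consequently,
$$\sup_{\theta\in D_{11}}\int|e^{\Delta}-1|\,d\mathbb B\to0.\tag{13}$$

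*4) Regular windows.* On the segment from $\mathbf p^*(\tau_k)$ to $\bar{\mathbf p}(\tau_k)$, the gradient of $\ell_k-T_k$ is $\prec\delta_k^2+r^2$. So this difference is constant up to an error $\prec r(\delta_k^2+r^2)$. For each of the first $L$ arrivals, $\ell_k$ itself is constant up to an error $\prec r$.

Now sum over the regular windows and use (10). The sum of $\ell_k(\bar{\mathbf p}(\tau_k))$ equals $\sum_W\Lambda_W(\theta)$ plus a constant, up to an error
$$\prec Lr/w+nr^3\asymp n^{-1/24+3\varepsilon}.$$

*5) Change windows, outside the gaps.* Here
$$\ell_k(\bar{\mathbf p}(\tau_k))=\text{constant}+s_k^T(\bar{\mathbf p}-\bar{\mathbf p}^*)(\tau_k)+R_k,\qquad R_k\prec r^2.$$
The function $\bar{\mathbf p}-\bar{\mathbf p}^*$ is a cubic bounded by $Cr$, so its total variation on the window is $O(r)$. There are $O(1)$ change windows. By summation by parts, their contribution is constant up to an error $\prec(nw)^{1/2}r+nwr^2\asymp n^{-1/24+\varepsilon/2}$.

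All these errors vanish for $\varepsilon\le1/100$. Hence there is a number $A_n>0$, not depending on the point of $\Omega_{11}$, such that
$$d\Pi_n=A_ne^{\Delta+o(1)}dQ_n\quad\text{uniformly on }\Omega_{11}.$$
Under $Q_n$, the bridges are independent of $\theta$ and of the change times. Using (13) and $\mathbb B(\mathcal B)\to1$, we obtain
$$\sup_{E\subset\mathcal R\cap\{\theta\in D_{11}\}}\big|\Pi_n(E\cap\Omega_{11})-A_nQ_n(E)\big|=o_P(1)\,A_n\Gamma(D_{11}).\tag{14}$$

### E. From local to global agreement

**Lemma 5.** *Let $\Gamma$ be a nondegenerate Gaussian law on a Euclidean space, and let $D_s$ be concentric balls of radius $s$ for a seminorm. Suppose that $\Gamma(D_1)\ge(1-\delta)\Gamma(D_{11})$, with $\delta<1/2$. Then $\Gamma(D_{11})\ge1-\chi(\delta)$, where $\chi$ is a universal function with $\chi(\delta)\to0$ as $\delta\to0$.*

*Proof.* We use two results for a centred Gaussian law $\gamma$ and a closed symmetric convex set $S$. Let $F(s)=\mathrm P(|\xi|\le s)$, with $\xi$ standard normal.

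- Anderson's inequality [21]: for each vector $y$, $\gamma(S+sy)$ is nonincreasing in $s\ge0$.
- The S-inequality [22]: if $\gamma(S)=F(s)$, then $\gamma(2S)\ge F(2s)$.

Place the centre of the balls at the origin. Let $m$ be the mean of $\Gamma$, and let $\gamma$ be its centred version.

Suppose that $\|m\|>3$. Then $D_1+3m/\|m\|$ lies in $D_4\setminus D_1$. By Anderson's inequality, its $\Gamma$-measure is at least $\Gamma(D_1)$. This contradicts $\delta<1/2$, so $\|m\|\le3$.

It follows that $D_1\subset m+D_4$ and $m+D_8\subset D_{11}$. Write $\gamma(D_4)=F(s)$, with $s\in(0,\infty]$. Then
$$F(s)\ge(1-\delta)\gamma(D_8)\ge(1-\delta)F(2s).$$
The ratio $F(s)/F(2s)$ is continuous and below one on $(0,\infty)$, and it tends to $1/2$ at zero. So $s\to\infty$ as $\delta\to0$. Finally, $\Gamma(D_{11})\ge F(s)$. ∎

By (11) and (14), both $A_n\Gamma(D_{11})$ and $A_n\Gamma(D_1)$ tend to one in probability. Lemma 5 gives $\Gamma(D_{11})\to1$, and hence $A_n\to1$. Equations (11) and (14) now give $d_{TV}(\Pi_n,Q_n)\to0$ in probability. The distance is bounded, so Theorem 1 follows. ∎

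## Appendix B

This appendix proves Corollary 2. Identify $\theta$ with its piecewise cubic $h$, and let $\mathcal P(h)$ be the quadratic form of the precision matrix in (6). For any $a\in\mathbb R^{d\nu}$,
$$a^T\Sigma_na=\sup_h\{2a^Th(1)-\mathcal P(h)\},\tag{15}$$
where $h(1)$ is restricted to the alive targets.

Consider the windows within distance $O(n^{-1/4})$ of time 1. By Lemma 4(iii), continuity of $J$ and a Riemann sum, the measurement term of such a window is $(1+o(1))\,n\int_Wh^TJh$, uniformly in $h$. All other terms of $\mathcal P$ are nonnegative.

Substitute $h(t)=n^{-3/4}g(n^{1/4}(1-t))$ and define, for $0<A\le\infty$,
$$\omega_A=\sup_{g\in H^2(0,A)}\Big\{2a^Tg(0)-\int_0^A\big(q^{-1}|g''|^2+g^TJg\big)\Big\}.$$
Dropping the nonnegative terms outside the last windows in (15) gives $n^{3/4}a^T\Sigma_na\le\omega_A+o_P(1)$, for each finite $A$.

Conversely, we may insert the piecewise cubic interpolant of any smooth $g$ with bounded support. The rescaled mesh $n^{1/4}w$ tends to zero, so these interpolants converge in $H^2$. This gives the lower bound $\omega_\infty-o_P(1)$.

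For $A\ge1$, the maximisers have uniformly bounded $H^2$ norms. Weak compactness on bounded intervals and lower semicontinuity then give $\omega_A\to\omega_\infty$.

To evaluate $\omega_\infty$, diagonalise $J$ orthogonally. For an eigenvalue $j$, the minimiser of the integral with $g(0)=1$ solves $g''''+qjg=0$ and $g''(0)=0$. It is $g(s)=e^{-\gamma s}\cos\gamma s$, with $\gamma=(qj/4)^{1/4}$. Integration by parts shows that the minimum is $g'''(0)/q=2\gamma^3/q$. Its reciprocal is $\sqrt2q^{1/4}j^{-3/4}$. Hence $\omega_\infty=\sqrt2q^{1/4}a^TJ^{-3/4}a$, which proves the first claim.

By Theorem 1, the law of $\Sigma_n^{-1/2}(\mathbf p(1)-m_n)$ given the scans is within $o_P(1)$ of the standard normal law in total variation. Averaging over the scans proves the second claim. ∎

## Appendix C

This appendix proves Theorem 3.

### A. Lower bound

By Theorem 1, we may replace $\Pi_n$ by $Q_n$. We keep the conventions of Appendix A and fix true trajectories in $\mathcal C$. There are a compact interval $I$ without change times, two targets $i,j$, and unit vectors $a_i,a_j$ such that
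$$a_i^TJ_{ij}(\mathbf p^*(t))a_j\ge c,\qquad t\in I.$$
Let $\vartheta$ consist of the grid states in $I$ of the targets alive in $I$. For large $n$, each block $\vartheta_l$ is, on $\mathcal R$, a function of trajectory $l$ alone.

*1) Correlated coordinates.* Let $h=w\lceil n^{-1/4}/w\rceil$. Choose $M\asymp n^{1/4}$ disjoint intervals $[t_m-h,t_m+h]\subset I$, with each $t_m$ on the grid. Put
$$\psi(s)=(1-3s^2+2|s|^3)\mathbf 1_{|s|\le1},\qquad\psi_m(t)=h^{3/2}\psi((t-t_m)/h).$$
Each $\psi_m$ is a $C^1$ piecewise cubic on the grid. It satisfies $\int(\psi_m'')^2=24$ and $\sum_k\psi_m(\tau_k)^2\asymp nh^4\asymp1$.

For $l\in\{i,j\}$, identify $\psi_m$ with its grid states and write
$$\vartheta_l=\sum_m\xi_{lm}\,a_l\psi_m+\vartheta_l^\perp,\qquad\xi_{lm}=h^{-3/2}a_l^Tp_l(t_m).$$
Let $\vartheta^\perp$ collect $\vartheta_i^\perp$, $\vartheta_j^\perp$ and the remaining blocks of $\vartheta$.

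The precision in (6) is a sum of terms that each involve one window. It thus has no terms coupling different values of $m$, and none coupling $\xi$ to coordinates outside $\vartheta$. Given $\vartheta^\perp$, the pairs $(\xi_{im},\xi_{jm})$ are therefore independent Gaussians.

By (9) and polarisation, their precision matrices are
$$P_m=\frac{24}qI_2+\Big[\sum_k\psi_m(\tau_k)^2a_l^T(J_k)_{ll'}a_{l'}\Big]_{l,l'\in\{i,j\}}+o(1).$$
The error is uniform in $m$, since it is $\prec(h/w)(nw)^{1/2}h^3\asymp(nw)^{-1/2}$. So, whp, all $P_m$ lie in a fixed compact set of positive definite matrices with nonzero off-diagonal entry.

*2) Affinity with product measures.* Let $H(P,P')=\int\sqrt{dP\,dP'}$ be the Hellinger affinity. Regard the square root of a bivariate Gaussian density as an integral kernel on $L^2(\mathbb R)$. Its Hilbert–Schmidt norm is one. If the two variables are correlated, the kernel does not have rank one, so its operator norm is below one.

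This operator norm is independent of the mean and continuous in the precision matrix. For the matrices $P_m$, it is thus at most some $\sigma<1$. The kernel of all $M$ pairs is a tensor product, and its norm is at most $\sigma^M$.

Let $P'$ be a measure of mass at most one under which the blocks of $\vartheta$ are independent. Only its absolutely continuous part contributes to the affinity. That part has a density of the form
$$g(\vartheta^\perp)\,g_i(\xi_i|\vartheta_i^\perp)\,g_j(\xi_j|\vartheta_j^\perp).$$
For fixed $\vartheta^\perp$, the functions $\sqrt{g_i}$ and $\sqrt{g_j}$ have unit $L^2$ norm. Hence the affinity of the two conditional laws of $\xi$ is at most $\sigma^M$. Integrating over $\vartheta^\perp$ and using the Cauchy–Schwarz inequality gives
$$H(\Gamma_\vartheta,P')\le\sigma^M,\tag{16}$$
where $\Gamma_\vartheta$ is the marginal law of $\vartheta$ under $\Gamma$.

*3) Decomposition of a PMBM.* The event $\mathcal R$ requires exactly one trajectory in each of $N$ disjoint sets of trajectories, and none elsewhere. For a PMB, split this event according to which Bernoulli component, or the PPP, supplies each of the $N$ trajectories. Given this choice, the trajectories are independent, because the restrictions of a PPP to disjoint sets are independent.

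The restriction of $\Xi_n$ to $\mathcal R$ is thus a sum of at most $K_n(K_n+1)^N$ product measures $P'_s$, each of mass at most one. The law $Q_n$ is supported on $\mathcal R$, and marginalisation can only increase $H$. By (16),
$$1-d_{TV}(Q_n,\Xi_n)=\int\min(dQ_n,d\Xi_n)\le\sum_sH(Q_n,P'_s)\le K_n(K_n+1)^N\sigma^M.$$
The right-hand side tends to zero when $\log K_n=o(n^{1/4})$. This proves (a).

### B. Upper bound

Let $\mathbf X$ be the set of trajectories. We first show that the conditional mutual information satisfies
$$\mathrm I(\mathbf X;\alpha|\mathbf z_{1:n})\le Cn^{1/4}.\tag{17}$$
In this subsection, constants depend only on the model.

Given $N$, list the trajectories $X_1,\dots,X_N$ in random order, so that they are independent and identically distributed. Let $Y_i$ consist of the time stamps in the life of $X_i$, together with a noisy position at each of them. The pair $(\alpha,\mathbf z_{1:n})$ can be generated from $(N,Y_1,\dots,Y_N)$ by thinning and adding clutter. By the chain rule and data processing, the left-hand side of (17) is at most the entropy of $N$ plus $\lambda\,\mathrm I(X_1;Y_1)$.

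The set of time stamps in $Y_1$ takes at most $(n+1)^2$ values. Given this set, let $S$ be the second moment matrix of the stacked true positions, with eigenvalues $\varsigma_1\ge\varsigma_2\ge\dots$. The noisy positions carry information at most $\frac12\log\det(I+S)$.

Divide $[0,1]$ into $m$ equal pieces, and approximate the path on each piece by its tangent line at the first sampled time. The approximation lies in a fixed subspace of dimension at most $2dm$. Its total mean square error is at most $Cnm^{-3}$. Therefore $\sum_{j>2dm}\varsigma_j\le Cnm^{-3}$ for all $m\ge1$.

Together with $\operatorname{tr}S\le Cn$, this gives $\varsigma_j\le Cnj^{-4}$. Hence
$$\log\det(I+S)\le\sum_j\log(1+Cnj^{-4})\le Cn^{1/4},$$
which proves (17).

We finish with the soft covering argument [19], [20]. Let $\varrho_\alpha=d\Pi_n^\alpha/d\Pi_n$. Its average over $\alpha$, given the scans, is one. Split $\varrho_\alpha$ into the part where it is at most $\sqrt{K_n}$ and the rest. The average of $K_n$ independent copies of the first part has variance at most $K_n^{-1/2}$ at each point. Bounding the second part by the triangle inequality gives
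$$2\,\mathrm E\,d_{TV}(\Pi_n,\Xi_n)\le K_n^{-1/4}+2\,\mathrm P\big(\varrho_\alpha(\mathbf X)>\sqrt{K_n}\big),$$
where the last probability is under the joint law of $(\mathbf X,\alpha,\mathbf z_{1:n})$.

The variable $\log\varrho_\alpha(\mathbf X)$ has mean $\mathrm I(\mathbf X;\alpha|\mathbf z_{1:n})$. Its negative part has mean at most $1/e$, since $x\log x\ge-1/e$. By (17) and Markov's inequality, the last probability is $O(n^{1/4}/\log K_n)$, which tends to zero.

Finally, each component of (4) has at most one Bernoulli component per measurement. There are $O_P(n)$ measurements and $K_n/n\to\infty$, so the size condition holds with probability tending to one. This proves (b). ∎
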